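# Hardness of Sharpening Moment Bounds by Chance Information, with Applications to Robust Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how far the mean-covariance bounds on risk measures can be sharpened by chance information on correlated assets. Chen, He and Zhang incorporated up to two chance inequalities by Semidefinite Programming (SDP). We allow one inequality on each asset other than the target, and we require that the normal distribution satisfy all of them with a constant margin. First, we show that for every fixed accuracy it is NP-hard to tell two extreme cases apart. In one, the inequalities force the target return to be nearly normal. In the other, they allow it to be close to any prescribed distribution with the given mean and variance. Hence, unless P = NP, no polynomial-time upper bound can guarantee a fixed improvement over the two-moment formulas for the lower partial moments or the Conditional Value-at-Risk, even on instances whose tight bound is nearly the normal value. Furthermore, choosing a near-optimal robust portfolio is NP-hard when only two of the assets are investable. Finally, without any complexity assumption, we give examples in which $n$ inequalities force near normality, while every small constant fraction of them is almost useless. The margin and the fraction depend on the accuracy.

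**Keywords:** Robust portfolio selection, Chebyshev inequality, chance information, hardness of approximation.

## 1 Introduction

A risk manager who trusts only means and covariances pays heavily for her caution. A loss of three standard deviations has probability 0.00135 under the normal distribution, but the Chebyshev-Cantelli inequality allows 0.1. The bound of Scarf [19] and Lo [12] on the expected shortfall is similarly conservative. These bounds remain tight for every portfolio, by the projection property of Popescu [15]. To do better one needs more information, and the probability that an individual asset crosses a threshold is a natural candidate.

Chen, He and Zhang [3, Section 5] showed how to use such information. They obtained exact SDP formulations for one quadratic chance inequality, and for a convex quadratic inequality together with a linear one. With a single inequality on a correlated asset, they sharpened both the Chebyshev bound and Lo's bound. In a market with $n$ assets one would like to use an inequality on each. If the tight bound is then too expensive to compute, one would at least hope to recover a part of the improvement.

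Several hardness results are known for related problems. Bertsimas and Popescu [1] proved that tight probability bounds are NP-hard to compute from four moments, or from two moments and a nonnegative support. Unluturk, Padmanabhan and Natarajan [21] recently treated a moment problem that is hard on a binary support. Wiesemann, Kuhn and Sim [22] showed that emptiness of an ambiguity set defined by confidence regions is NP-hard to decide. In our model, an extremal chance inequality forces a two-point marginal, and feasibility then contains the correlation polytope problem of Pitowsky [14]. These results concern exact values or feasibility, and they leave open what can be approximated when the data come from a normal distribution. Risk bounds with side information are also studied by Rüschendorf [18], and the limits found by Cristi, Russo and Zhang [4] are informational rather than computational.

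We shall prove that no fixed part of the improvement can be guaranteed in polynomial time, unless P = NP. In our instances the normal distribution is strictly feasible, so the tight bound lies between the normal value and the two-moment bound. It is NP-hard to decide near which end of this interval it lies, and no larger gap is possible.

The proof uses several known ideas. One is that $d$ projections of a planar distribution determine its moments of order less than $d$; see Rényi [17]. Another is Håstad's hardness theorem for parity equations [8]. Our reduction must also write down a covariance matrix without knowing a solution of the equations. For this we randomize the solutions in the manner of the zero-knowledge constructions of Kilian [11] and Dwork *et al.* [5]. Broadbent and Grilo [2] used such local simulation to prove hardness of a quantum marginal problem. To our knowledge, the market that turns parity equations into nearly normal asset returns is new, as is the resulting gap.

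In Section 2 we describe the model and state the two main theorems. In Section 3 we construct the market and prove them, leaving two combinatorial propositions to the appendices. In Section 4 we draw the consequences for risk measures and for portfolio selection.

## 2 Moment Bounds with Chance Information on Many Assets

### 2.1 The Model

Let $\xi=(\xi_0,\xi_1,\dots,\xi_n)$ be the vector of centered returns, where $\xi_0$ is the target. An *instance* consists of a rational covariance matrix $\Gamma$ with $\Gamma_{00}=1$, and rational numbers $r_i,\beta_i$ for $i=1,\dots,n$. For $K\subseteq\{1,\dots,n\}$ put

$$\mathcal D(K)=\{\pi \mid \mathsf E_\pi[\xi]=0,\ \mathrm{Cov}_\pi(\xi)=\Gamma,\ \pi\{\xi_i>r_i\}\le\beta_i \text{ for } i\in K\}.$$

We write $\mathcal D$ when all the inequalities are used. Let $\pi_N=N(0,\Gamma)$. For $\delta_0>0$, the instance is *$\delta_0$-normal* if

$$\Gamma\succeq\delta_0 I,\qquad \pi_N\{\xi_i>r_i\}+\delta_0\le\beta_i<1\quad(i=1,\dots,n).$$

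For linear events the number of inequalities is not limited to two, provided that one accepts exponential size. The following is a standard duality argument (compare [7]), which we record for comparison.

**Proposition 2.1.** *Let the instance be $\delta_0$-normal, and let $g$ be the maximum of affine functions $g_1,\dots,g_m$. Then $\sup_{\pi\in\mathcal D(K)}\mathsf E_\pi[g(\xi)]$ is the value of an SDP with $m2^{|K|}$ linear matrix inequalities of order $n+2$.*

*Proof.* All nearby data are realized by normal distributions, so strong duality holds [10]. The dual minimizes $\mathsf E_{\pi_N}[q]+\sum_{i\in K}\beta_iz_i$ over quadratic functions $q$ and $z\ge0$, subject to $q(u)+\sum_{i\in K} z_i\mathbf 1_{\{u_i>r_i\}}\ge g(u)$ for all $u$. Equivalently, for every $S\subseteq K$ and every $j$,

$$q(u)+\sum_{i\in K\setminus S}z_i-g_j(u)\ge0\quad\text{whenever } u_i\le r_i \text{ for all } i\in S.$$

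The case $S=\emptyset$ forces $q$ to be convex. By Lagrangian duality, each condition then says that the left side plus $\sum_{i\in S}\lambda_i(u_i-r_i)$ is nonnegative everywhere, for some $\lambda\ge0$. This is a linear matrix inequality. □

### 2.2 The Two Extreme Cases

Let $\mathcal P$ be the set of distributions on $\Re$ with mean 0 and variance 1. We equip it with the Wasserstein distance $W_2$, whose convergence on $\mathcal P$ is the same as weak convergence. Fix $\varepsilon>0$ and a finite set $\mathcal N\subset\mathcal P$. We say that the inequalities in $K$ are

- *void*, if every $\nu\in\mathcal N$ is within distance $\varepsilon$ of the law of $\xi_0$ under some $\pi\in\mathcal D(K)$;
- *decisive*, if the law of $\xi_0$ is within distance $\varepsilon$ of $N(0,1)$ under every $\pi\in\mathcal D(K)$.

**Theorem 2.2.** *For every $\varepsilon$ and $\mathcal N$ there are $\delta_0>0$ and a polynomial-time map from Boolean formulas to $\delta_0$-normal instances, with the following properties.*

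*(a) If the formula is satisfiable, then the $n$ inequalities are void.*

*(b) If it is unsatisfiable, then they are decisive.*

*All the numbers in these instances belong to a finite set depending only on $\varepsilon$ and $\mathcal N$.*

**Theorem 2.3.** *For every $\varepsilon$ and $\mathcal N$ there are $\delta_0,c>0$ and $\delta_0$-normal instances with arbitrarily large $n$, such that the $n$ inequalities are decisive, but every set of at most $cn$ of them is void.*

**Remark 2.4.** The set $\mathcal P$ is totally bounded in the distance $W_1\le W_2$. If $\mathcal N$ is an $\varepsilon$-net for $W_1$, then void inequalities allow *every* law in $\mathcal P$ to be approached within $2\varepsilon$ in $W_1$. The projection property [3, Lemma 2.4] then holds approximately for the target, as if no chance information were present.

**Remark 2.5.** One might apply the SDP of [3] to the best pair of inequalities, or Proposition 2.1 to the best subset of a moderate size. On the instances of Theorem 2.3, this gains almost nothing until the SDP has more than $2^{cn}$ matrix inequalities.

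## 3 A Market Based on Parity Equations

Throughout this section, $d\ge3$ is an integer depending on $\varepsilon$, which is specified in Subsection 3.3. The integer $s$ is sufficiently large in terms of $d$, $\varepsilon$ and $\mathcal N$, and

$$\delta=s^{-5d}.$$

Constants in $O(\cdot)$ depend only on $d$, $\varepsilon$ and $\mathcal N$. A quantity is *negligible* if it decays faster than every power of $s$. We write $Z$ for a standard normal variable and $\varphi$ for its density.

### 3.1 The Construction

Let $V$ be a finite set divided into three parts $V_1,V_2,V_3$. An *equation* $c$ consists of indices $i_p\in V_p$, $p=1,2,3$, and a sign $b(c)$. For $\alpha\in\Re^V$ write $\alpha(c)=\alpha_{i_1}\alpha_{i_2}\alpha_{i_3}$. An assignment $a\in\{\pm1\}^V$ *satisfies* $c$ if $a(c)=b(c)$.

A *system* consists of $V$, a list $\mathcal T$ of $d$-tuples $(c_1,\dots,c_d)$ of equations, and a rational matrix $R\succeq0$ indexed by $V$. The matrix has unit diagonal and vanishes between different parts.

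A sublist of $\mathcal T$ is *$\gamma$-solvable* if there is a random assignment $a$ such that

- $\mathsf E[a_ia_{i'}]=R_{ii'}$ whenever $i,i'$ lie in the same part, and
- for each tuple in the sublist, $a$ satisfies all its equations with probability at least $1-\gamma$.

The system is *$\gamma$-balanced* if there is a probability distribution on $\mathcal T$ under which

$$\Big|\mathsf E\Big[\prod_{l\in J}b(c_l)\prod_{l=1}^d\alpha^l(c_l)\Big]\Big|\le\gamma \tag{3.1}$$

for all nonempty $J\subseteq\{1,\dots,d\}$ and all $\alpha^1,\dots,\alpha^d\in[-1,1]^V$. By multilinearity it suffices to check sign vectors $\alpha^l$.

**Factors.** Given a system, introduce centered factors $y=(\eta,w^1,\dots,w^d)$, where $\eta$ is a scalar and $w^l\in\Re^V$. These $d+1$ blocks are uncorrelated, and

$$\mathrm{Var}(\eta)=1,\qquad \mathrm{Cov}(w^l)=I+\frac{R-I}{ds^2}. \tag{3.2}$$

**Monitored forms.** Put $h_{jj}=1$ and $h_{jl}=-1$ for $l\ne j$. The $d\times d$ matrix $(h_{jl})$ has eigenvalues $2$ and $2-d$, so it is invertible.

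Take a tuple in $\mathcal T$. For each $l$, let $i_1,i_2,i_3$ be the indices of $c_l$, choose signs with $\sigma^l_1\sigma^l_2\sigma^l_3=b(c_l)$, and set

$$T_l=\sigma_1^lw^l_{i_1}+\sigma_2^lw^l_{i_2}+\sigma_3^lw^l_{i_3}.$$

The *monitored forms* are all the coordinates $w_i^l$, together with

$$X=\eta+js^2\sum_{l=1}^dh_{jl}T_l \tag{3.3}$$

for every tuple, every choice of signs and every $j=1,\dots,d$. The $3d+1$ factors in (3.3) are uncorrelated, so its variance is $1+3dj^2s^4$. For any monitored form $X$, let $N_X$ be a centered normal variable with the same variance.

**Assets.** Fix a rational $\vartheta\in(0,\delta^2]$ such that $\sqrt{1-\vartheta^2}$ is rational. The target is

$$\xi_0=\sqrt{1-\vartheta^2}\,\eta+\vartheta e_0.$$

For every monitored form $X$, both signs, and every multiple $r$ of $\delta$ in $[-s^3,s^3]$, create an asset

$$\xi_i=\pm X+\vartheta e_i,\qquad r_i=r.$$

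The noises $e_i$ have mean 0 and variance 1, and are uncorrelated with each other and with $y$. With $Z$ independent of $N_X$, choose a rational $\beta_i$, depending only on $r$ and $\mathrm{Var}(X)$, such that

$$\delta\le\beta_i-\mathrm{Prob}\{N_X+\vartheta Z>r\}\le2\delta. \tag{3.4}$$

Omit the asset if $\beta_i\ge1$.

These formulas determine a matrix $\Gamma\succeq\vartheta^2I$, and the resulting instance is $\vartheta^2$-normal. For fixed $d$ and $s$, it is computable in polynomial time, and $n$ is at most a constant times $|V|+|\mathcal T|$.

The idea is as follows. In a balanced system the signs $h_{jl}$ have almost no effect on average. The forms (3.3) then behave like $d$ projections of one planar vector, and they determine the moments of $\eta$. In a solvable system the signs do matter, and they give enough freedom to correct each of the $d$ projections separately.

### 3.2 Solvable Systems

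**Lemma 3.1.** *The laws with an everywhere positive density $p=\varphi+\Phi'''$, where $\Phi$ is smooth and compactly supported, are dense in $\mathcal P$.*

*Proof.* By truncating, smoothing and standardizing, approximate a given law by a smooth compactly supported density $p_1\in\mathcal P$. Let $p_2=(1-\lambda)p_1+\lambda\varphi$ with $\lambda>0$ small.

Let $\chi$ be a smooth compactly supported function with values in $[0,1]$ that equals 1 on $[-L,L]$. Then $\chi p_2+(1-\chi)\varphi\ge\lambda\varphi$, and its moments of orders 0, 1, 2 tend to $1,0,1$ as $L\to\infty$. Restore these moments exactly by adding a combination of three fixed smooth compactly supported functions. The coefficients tend to zero, so the result $p$ is positive for large $L$ and converges to $p_2$.

Finally, $p-\varphi$ has compact support and is orthogonal to $1,t,t^2$. Integrating it three times therefore gives a compactly supported $\Phi$. □

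**Lemma 3.2.** *If a sublist is $(\delta/2)$-solvable, then the inequalities arising from its tuples and from the coordinates $w^l_i$ are void.*

*Proof.* Fix $\nu\in\mathcal N$, and take $p=\varphi+\Phi'''$ within distance $\varepsilon/2$ of it. Solve

$$\frac1d\sum_{l=1}^dh_{jl}\lambda_l=(js)^{-3},\qquad j=1,\dots,d. \tag{3.5}$$

Then $\lambda_l=O(s^{-3})$, so $u_l:=\lambda_l\Phi/p$ satisfies $|u_l|\le1$. Define the odd function

$$\psi(t)=\frac{t\,\mathbf 1_{\{|t|\le s/2\}}}{s\,\mathsf E[Z^2\mathbf 1_{\{|Z|\le s/2\}}]}.$$

We have $|\psi|\le1$ and $\mathsf E[Z\psi(Z)]=1/s$, and $\mathsf E|\psi(Z)-Z/s|$ is negligible.

Generate the factors in three stages.

1. Draw independently the assignment $a$, a uniform index $l\in\{1,\dots,d\}$, and $\eta$ with density $p$.
2. Draw $\tau\in\{\pm1\}^3$ with probabilities $(1+\tau_1\tau_2\tau_3u_l(\eta))/8$.
3. Draw all the remaining factors conditionally independently. For $i\in V_k$, give $w_i^l$ the density $(1+\tau_ka_i\psi)\varphi$. In the other blocks use the density $\varphi$.

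Let the $e_i$ be independent standard normal variables.

Given $(a,l,\eta)$, the three signs are unbiased and pairwise uncorrelated, and their product has mean $u_l(\eta)$. Hence every coordinate of every $w$-block is exactly standard normal. It is uncorrelated with $\eta$, with the other blocks, and with the other parts of its own block. Two distinct coordinates $i,i'$ in the same part of the same block have covariance $R_{ii'}/(ds^2)$. Thus (3.2) holds, and $\xi$ has mean zero and covariance $\Gamma$.

Now consider a form (3.3) from the sublist. Condition on an assignment $a$ that satisfies its $d$ equations. Only three coordinates of the selected block occur in $X$. Replacing $\psi(t)$ by $t/s$ in their densities changes the law of $X$ by a signed measure of negligible total variation.

We compute the Fourier transform after this replacement. Put $\theta=js^2\omega$, and use

$$\int(1+\kappa t)e^{\mathrm i\theta t}\varphi(t)\,dt=e^{-\theta^2/2}(1+\mathrm i\kappa\theta).$$

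Since $\sigma_1^l\sigma_2^l\sigma_3^l\,a(c_l)=1$, averaging over $\tau$ for given $(l,\eta)$ yields

$$e^{\mathrm i\omega\eta}\,e^{-3d\theta^2/2}\big[1+(\mathrm ijs\omega)^3h_{jl}u_l(\eta)\big].$$

Next average over $l$ and $\eta$. With $\hat\Phi(\omega)=\int e^{\mathrm i\omega t}\Phi(t)\,dt$, equation (3.5) gives

$$e^{-3d\theta^2/2}\Big[e^{-\omega^2/2}+(-\mathrm i\omega)^3\hat\Phi(\omega)+(\mathrm i\omega)^3\hat\Phi(\omega)\Big]=e^{-(1+3dj^2s^4)\omega^2/2}.$$

This is the transform of $N_X$.

The assignments that we excluded have probability at most $\delta/2$. Therefore the laws of $X$ and $N_X$ differ by at most $\delta$ on every event, and (3.4) shows that the required inequalities hold. Finally, $\mathsf E[(\xi_0-\eta)^2]\le4\vartheta^2$, so the law of $\xi_0$ is within $\varepsilon$ of $\nu$. □

### 3.3 Balanced Systems

We choose $d\ge3$ with the following property.

> (M) Suppose that $\eta$ has a law in $\mathcal P$ and equals $\bar\eta$ with probability at least $1-1/d$. If $|\mathsf E[\bar\eta^k]-\mathsf E[Z^k]|\le1/d$ for all $k<d$, then the law of $\eta$ is within $\varepsilon/2$ of $N(0,1)$.

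Such a $d$ exists. Otherwise there would be counterexamples with $d\to\infty$. By the method of moments they would converge weakly to $N(0,1)$, and hence also in $W_2$, which is a contradiction.

**Lemma 3.3.** *If the system is $\delta$-balanced, then the inequalities are decisive.*

*Proof.* Let $\pi\in\mathcal D$.

*Step 1: recovering the factors.* When the factors and noises are jointly normal, we can write $y=B\xi+G$, where $B$ is a matrix and $G$ is a normal vector independent of $\xi$. Use the same formula to define $y$ when $\xi$ has law $\pi$. The joint mean and covariance of $(\xi,y)$ are unchanged. In particular, $\eta$ has a law in $\mathcal P$, we have $\mathsf E[(\xi_0-\eta)^2]\le4\vartheta^2$, and $\mathsf E[(\xi_i\mp X)^2]=\vartheta^2$ for each asset arising from $\pm X$.

By Chebyshev's inequality and (3.4), every grid point $r$ satisfies

$$\mathrm{Prob}\{\pm X>r+\delta\}\le\beta_i+\delta^2\le\mathrm{Prob}\{N_X>r+\delta\}+O(\delta).$$

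This also holds for the omitted assets, since then $\beta_i\ge1$. The density of $N_X$ is at most 1, and $\mathrm{Prob}\{|N_X|>s^3\}$ is negligible. Using both signs and monotonicity, we conclude that the distribution functions of $X$ and $N_X$ differ by $O(\delta)$ everywhere.

*Step 2: truncation.* Clip each $w_i^l$ to $[-s,s]$ and $\eta$ to $[-s^4,s^4]$. A bar denotes a clipped factor, or a form evaluated at the clipped factors.

Let $X$ be a form (3.3). With probability $1-O(\delta)$, its $3d$ coordinates $w_i^l$ lie in $[-s,s]$ and $|X|\le s^3$. In that event $|\eta|\le(1+3d^2)s^3\le s^4$. Hence $\bar X=X$ and $\bar\eta=\eta$ with probability $1-O(\delta)$. Also, $|\bar X|\le2s^4$ always. Integration by parts gives

$$\mathsf E[\bar X^k]=Q_k(j)+O(\delta s^{4d}),\qquad k<d, \tag{3.6}$$

where $Q_k(z)=\mathsf E[(Z+zs^2\sqrt{3d}\,Z')^k]$ and $Z'$ is an independent copy of $Z$.

*Step 3: removing the signs.* Independently of $y$, draw a tuple from the distribution in (3.1). Then draw the admissible sign triples $\sigma^l$ uniformly and independently. For a given tuple, the mean of $(\sigma_1^l)^{m_1}(\sigma_2^l)^{m_2}(\sigma_3^l)^{m_3}$ is 1 if all the exponents are even, $b(c_l)$ if all are odd, and 0 otherwise.

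Consider a product $\prod_l\bar T_l^{k_l}$ for which $J=\{l\mid k_l\text{ is odd}\}$ is nonempty. Expand it and average over the signs. Every surviving term has the form

$$s^{\sum_l k_l}\prod_{l\in J}b(c_l)\prod_l\alpha^l(c_l),$$

where $\alpha^l_i$ is a power of $\bar w_i^l/s$ whose exponent depends only on $l$ and the part containing $i$. By (3.1),

$$\Big|\mathsf E\Big[\prod_l\bar T_l^{k_l}\ \Big|\ y\Big]\Big|\le\delta(3s)^{\sum_l k_l}.$$

Products in which every $k_l$ is even are unaffected by the signs $h_{jl}$. We may therefore average (3.6) over the random form and replace each $h_{jl}$ by 1, at a cost of $O(\delta s^{4d})$. With

$$P_k(z)=\mathsf E\Big[\Big(\bar\eta+zs^2\sum_l\bar T_l\Big)^k\Big],$$

we obtain $P_k(j)-Q_k(j)=O(\delta s^{4d})=O(s^{-d})$ for $j=1,\dots,d$.

*Step 4: extrapolation.* The polynomial $P_k-Q_k$ has degree less than $d$. Lagrange interpolation at $z=0$ gives

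$$\mathsf E[\bar\eta^k]-\mathsf E[Z^k]=O(s^{-d}),\qquad k<d.$$

For large $s$, property (M) applies to $\eta$. Since $\mathsf E[(\xi_0-\eta)^2]\le4\vartheta^2$, the lemma follows. □

### 3.4 Proofs of the Main Theorems

It remains to supply the systems. The next two propositions are proved in Appendices A and B.

**Proposition 3.4.** *For every $d$ and $\gamma\in(0,1)$ there is a polynomial-time map from Boolean formulas to systems, such that $\mathcal T$ is $\gamma$-solvable for satisfiable formulas and the system is $\gamma$-balanced for unsatisfiable ones. The entries of $R$ belong to a finite set depending only on $d$ and $\gamma$.*

**Proposition 3.5.** *For every $d$ and $\gamma\in(0,1)$ there are $C,c_0>0$ with the following property. For all large $N$, there is a $\gamma$-balanced system with $|V|=3N$, $|\mathcal T|\le CN$ and $R=I$, in which every sublist of at most $c_0N$ tuples is $0$-solvable.*

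*Proof of Theorems 2.2 and 2.3.* Take $\gamma=\delta/2$ and $\delta_0=\vartheta^2$. Theorem 2.2 follows from Proposition 3.4 and Lemmas 3.2 and 3.3. Each asset involves at most $3d+1$ factors, so the entries of $\Gamma$ belong to a fixed finite set, as do the $r_i$ and $\beta_i$.

For Theorem 2.3, use Proposition 3.5. The inequalities are decisive by Lemma 3.3. Here $n$ is of order $N$, so for a small constant $c$, any $cn$ inequalities involve at most $c_0N$ tuples. They are void by Lemma 3.2. □

**Remark 3.6.** In case (a) of Theorem 2.2, each $\xi_i$ with $i\ge1$ is within $\delta$ of its normal law on every event. The theorem therefore remains true if the entire marginal distribution of each of these assets is specified to within $\delta$.

**Remark 3.7.** These are worst-case results. The margin $\delta_0$ is independent of $n$ but very small, and the levels $\beta_i$ differ between assets. We make no claim about a common level, or about exactly normal marginals.

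## 4 Risk Measures and Robust Portfolio Selection

### 4.1 Lower Partial Moments and Conditional Value-at-Risk

For a bounded function $\rho$ on $\mathcal P$, let $\rho^*=\sup_{\mathcal P}\rho$ be its two-moment bound, and let $\rho_N$ be its value at $N(0,1)$. Let $\rho(\mathcal D)$ be its supremum over the laws of $\xi_0$ allowed by $\mathcal D$. Every $\delta_0$-normal instance satisfies $\rho_N\le\rho(\mathcal D)\le\rho^*$.

**Corollary 4.1.** *Suppose that $\rho$ is lower semicontinuous on $\mathcal P$ and continuous at $N(0,1)$. Let $0<2\varepsilon<\rho^*-\rho_N$. For some $\delta_0>0$, it is NP-hard to distinguish, among $\delta_0$-normal instances, between*

$$\rho(\mathcal D)\ge\rho^*-\varepsilon\qquad\text{and}\qquad\rho(\mathcal D)\le\rho_N+\varepsilon.$$

*Proof.* Choose $\nu$ with $\rho(\nu)>\rho^*-\varepsilon$. This inequality persists in a ball around $\nu$, while $\rho\le\rho_N+\varepsilon$ in a ball around $N(0,1)$. Apply Theorem 2.2 with $\mathcal N=\{\nu\}$ and an accuracy smaller than both radii. □

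Thus, unless P = NP, every polynomial-time algorithm that returns valid upper bounds must return at least $\rho^*-\varepsilon$ on some instance whose tight bound is at most $\rho_N+\varepsilon$.

The corollary covers the risk measures in Table 1. The first is lower semicontinuous, and continuous at the normal law. The others are continuous in $W_2$. The formulas for $\rho^*$ can be found in [3], and the second row is Lo's option bound after a change of sign.

| Risk measure ($r<0$) | $\rho^*$ | Value of $\rho^*$ | Value of $\rho_N$ |
|---|---|---|---|
| $\mathrm{Prob}\{\xi_0<r\}$ | $1/(1+r^2)$ | 0.1 | 0.00135 |
| $\mathsf E[(r-\xi_0)_+]$ | $(r+\sqrt{1+r^2})/2$ | 0.0811 | 0.00038 |
| $\mathsf E[(r-\xi_0)_+^2]$ | $1$ | 1 | 0.00020 |
| $\mathrm{CVaR}_\beta(-\xi_0)$ | $\sqrt{\beta/(1-\beta)}$ | 9.95 | 2.67 |

Table 1: The two ends of the gap, evaluated at $r=-3$ and $\beta=0.99$.

In each row, $\rho^*/\rho_N$ is unbounded as $r\to-\infty$ or $\beta\to1$. Hence, for any constant factor, there is a fixed $r$ or $\beta$ at which approximation within that factor is NP-hard.

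### 4.2 Selecting the Portfolio

The difficulty affects the decision as well as its value.

**Corollary 4.2.** *Fix $\beta\in(0,1)$ and $\varepsilon>0$, and let $\Delta=\rho^*-\rho_N$ for $\mathrm{CVaR}_\beta$. It is NP-hard to find a portfolio whose worst-case CVaR is within $\Delta/4-\varepsilon$ of the minimum. This holds for long-only portfolios of two assets with variances at most 1, when the chance information concerns the other assets and is strictly satisfied by the normal distribution.*

*Proof.* Take the instances of Corollary 4.1 with accuracy much smaller than $\varepsilon$. Add an uncorrelated asset $\xi'$ with a small standard deviation $\kappa$ and a rational mean $-m$, where $|m-(\rho^*+\rho_N)/2|\le\kappa$. By subadditivity and the two-moment bound, the portfolio $x\xi_0+(1-x)\xi'$ has worst-case CVaR

$$x\rho(\mathcal D)+(1-x)m+O_\beta(\kappa),\qquad 0\le x\le1.$$

Up to an arbitrarily small error, its excess over the minimum is $x\Delta/2$ in the first case of Corollary 4.1, and $(1-x)\Delta/2$ in the second. A portfolio of the stated quality has $x<1/2$ in the first case and $x>1/2$ in the second, so it distinguishes them. □

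## References

[1] D. Bertsimas and I. Popescu, Optimal inequalities in probability theory: a convex optimization approach, *SIAM Journal on Optimization*, 15, pp. 780–804, 2005.

[2] A. Broadbent and A.B. Grilo, QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge, *Proceedings of FOCS*, 2020.

[3] L. Chen, S. He and S. Zhang, Tight bounds for some risk measures, with applications to robust portfolio selection, *Operations Research*, 59, pp. 847–865, 2011. (Numbering follows the version of July 17, 2010.)

[4] A. Cristi, M. Russo and J. Zhang, Moment ambiguity and the limits of robust stochastic optimization, arXiv:2609.31090, 2026.

[5] C. Dwork, U. Feige, J. Kilian, M. Naor and S. Safra, Low communication 2-prover zero-knowledge proofs for NP, *Proceedings of CRYPTO*, 1992.

[6] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoretical Computer Science*, 259, pp. 613–622, 2001.

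[7] S. Han, M. Tao, U. Topcu, H. Owhadi and R.M. Murray, Convex optimal uncertainty quantification, *SIAM Journal on Optimization*, 25, pp. 1368–1387, 2015.

[8] J. Håstad, Some optimal inapproximability results, *Journal of the ACM*, 48, pp. 798–859, 2001.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, 58, pp. 13–30, 1963.

[10] K. Isii, On sharpness of Tchebycheff-type inequalities, *Annals of the Institute of Statistical Mathematics*, 14, pp. 185–197, 1962.

[11] J. Kilian, Founding cryptography on oblivious transfer, *Proceedings of STOC*, 1988.

[12] A. Lo, Semi-parametric upper bounds for option prices and expected payoffs, *Journal of Financial Economics*, 19, 1987.

[13] E. Petrank, The hardness of approximation: gap location, *Computational Complexity*, 4, pp. 133–157, 1994.

[14] I. Pitowsky, Correlation polytopes: their geometry and complexity, *Mathematical Programming*, 50, pp. 395–414, 1991.

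[15] I. Popescu, Robust mean-covariance solutions for stochastic optimization, *Operations Research*, 55, pp. 98–112, 2007.

[16] R. Raz, A parallel repetition theorem, *SIAM Journal on Computing*, 27, pp. 763–803, 1998.

[17] A. Rényi, On projections of probability distributions, *Acta Mathematica Academiae Scientiarum Hungaricae*, 3, pp. 131–142, 1952.

[18] L. Rüschendorf, Risk bounds with additional information on functionals of the risk vector, Preprint, University of Freiburg, 2017.

[19] H. Scarf, A min-max solution of an inventory problem, *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, pp. 201–209, 1958.

[20] G. Schoenebeck, Linear level Lasserre lower bounds for certain k-CSPs, *Proceedings of FOCS*, 2008.

[21] B. Unluturk, D. Padmanabhan and K. Natarajan, On completely positive and semidefinite programs for moment bounds on maximum of random quadratics, arXiv:2610.19684, 2026.

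[22] W. Wiesemann, D. Kuhn and M. Sim, Distributionally robust convex optimization, *Operations Research*, 62, pp. 1358–1376, 2014.

## A Proof of Proposition 3.4

We use two published results.

- Petrank [13]: for some $\gamma_0>0$ there is a polynomial-time map from formulas to graphs, such that satisfiable formulas give 3-colorable graphs, while for unsatisfiable ones every 3-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic.
- Raz [16]: if a two-player one-round game has value at most $1-\gamma_1$, then the value of its $k$-fold parallel repetition decays exponentially in $k$, at a rate depending only on $\gamma_1$ and the sizes of the answer sets.

**Step 1: a labeling problem.** Start from Petrank's graph, without isolated vertices. Form a new graph by joining each original vertex $v$ to two new vertices $o,o'$. For each original edge $uv$, attach a cube whose bottom face is the cycle $o,u,o',v$ and whose four top vertices are new. The four side faces and the top face of each cube are called *cells*. Two distinct cells are disjoint, share exactly one vertex, or share exactly one edge with its endpoints. Distinct top cells are disjoint.

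A *labeling* assigns an element $g(pq)$ of the symmetric group $S_3$ to each directed edge, with $g(qp)=g(pq)^{-1}$. A side cell is *valid* if the product around it is the identity. A top cell is *valid* if the product is a 3-cycle.

Given a proper coloring, regard the colors as even permutations $x_v$. Set $g(ov)=x_v$ and $g(vo')=1$, label the vertical edges of the cubes by 1, and copy each bottom face to its top. All the cells are then valid.

Conversely, given any labeling, write $x_v=g(ov)g(vo')=\zeta^{m_v}t^{e_v}$. Here $\zeta$ is a fixed 3-cycle, $t$ is a fixed transposition, $m_v\in\{0,1,2\}$ and $e_v\in\{0,1\}$. If the five cells over $uv$ are valid, then $x_ux_v^{-1}$ is conjugate to the top product, and so is a 3-cycle. This forces $e_u=e_v$ and $m_u\ne m_v$. For an unsatisfiable formula, the coloring $v\mapsto m_v$ therefore shows that at least a fraction $\gamma_0/5$ of the cells are invalid.

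**Step 2: hiding the coloring.** Suppose that all the cells are valid. Draw independent uniform elements $z_p\in S_3$, and replace each $g(pq)$ by $z_p^{-1}g(pq)z_q$. This preserves validity. We claim that the restriction to any one or two cells is uniform among the valid labelings of their union.

It suffices to show that these transformations act transitively on such labelings. Disjoint cells can be treated separately. For a connected union, deleting one unshared edge from each cell leaves a spanning tree. A suitable transformation makes all the tree labels equal to 1. The deleted edge of a side cell then has label 1. There is at most one top cell, and a constant transformation conjugates the label of its deleted edge to $\zeta$. This proves the claim.

In particular, the joint law on any two cells, and hence on any two edges, can be computed without knowing a coloring.

**Step 3: a game.** Choose a uniform cell and a uniform edge of it. The first player receives the cell and returns a valid labeling of it. The second receives the edge and returns a label. They win if they agree. For an unsatisfiable formula the value is at most $1-\gamma_0/20$.

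Put $\epsilon=\gamma/(3d)$, and repeat the game in parallel a constant number of times, so that this value becomes at most $\epsilon^4$. Write $U,W$ for the two questions, $L_U,L_W$ for their answer sets, and $\mathrm{pr}:L_U\to L_W$ for the restriction map.

For a satisfiable formula, use independent copies of the random labeling of Step 2 in the different coordinates. This gives answers $\ell_U,\ell_W$ that always win. Each $\ell_U$ is uniform on $L_U$. The laws of the pairs $(\ell_U,\ell_{U'})$ and $(\ell_W,\ell_{W'})$ are products of the laws in Step 2. They are therefore computable from the graph, and their probabilities have bounded denominators.

**Step 4: the equations.** We apply Håstad's test [8] with three separate tables. The three parts of $V$ consist of variables

$$A_W(f)\quad(f\in\{\pm1\}^{L_W}),\qquad B_U(g),\quad C_U(g)\quad(g\in\{\pm1\}^{L_U}).$$

In each table we keep one variable for each pair of opposite arguments, and we define the other value by oddness.

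Draw $(U,W)$ as in the game, and draw $f,g$ uniformly. Draw $\mu\in\{\pm1\}^{L_U}$ with independent entries, each equal to $-1$ with probability $\epsilon^2$. Form the equation

$$A_W(f)\,B_U(g)\,C_U\big(g\cdot(f\circ\mathrm{pr})\cdot\mu\big)=1. \tag{A.1}$$

Discard the outcomes in which more than a fraction $\epsilon$ of the entries of $\mu$ are $-1$. By Markov's inequality they have probability at most $\epsilon$. Let $\mathcal T$ consist of all $d$-tuples of the remaining equations. Its size is polynomial.

For a satisfiable formula, set $A_W(f)=f(\ell_W)$ and $B_U(g)=C_U(g)=g(\ell_U)$. Equation (A.1) holds exactly when $\mu(\ell_U)=1$. As $\ell_U$ is uniform, *each* remaining equation holds with probability at least $1-\epsilon$. Let $R$ record the second moments within the parts, computed from the laws in Step 3. Then $\mathcal T$ is $d\epsilon$-solvable, and the entries of $R$ belong to a fixed finite set.

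The same computation can be carried out for any graph. If it does not produce a positive semidefinite matrix with unit diagonal, then the formula is unsatisfiable. In that case we output a fixed $0$-balanced system: all $d$-tuples of the two equations $a_1a_2a_3=\pm1$, with $R=I$.

**Step 5: balance.** Let the formula be unsatisfiable, and fix any assignment. Before the discarding, Fourier expansion shows that the left side of (A.1) has mean

$$M=\mathsf E_{U,W}\sum_{S\subseteq L_U}\hat A_W(S')\hat B_U(S)\hat C_U(S)(1-2\epsilon^2)^{|S|},$$

where $S'$ is the set of labels having an odd number of preimages in $S$. The tables are odd, so the empty sets have zero coefficients. The Cauchy–Schwarz inequality, Parseval's identity and $(1-2\epsilon^2)^{2|S|}\le1/(4\epsilon^2|S|)$ give

$$M^2\le\frac1{4\epsilon^2}\,\mathsf E_{U,W}\sum_{S\ne\emptyset}\frac{\hat A_W(S')^2\hat B_U(S)^2}{|S|}.$$

Let the players sample sets with probabilities $\hat B_U^2$ and $\hat A_W^2$, and answer with uniform elements of them. If the sets are $S$ and $S'$, they win with probability at least $1/|S|$. The last expectation is therefore at most $\epsilon^4$, and $|M|\le\epsilon/2$.

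After the discarding, the mean is at most $(\epsilon/2+\epsilon)/(1-\epsilon)\le3\epsilon\le\gamma$ in absolute value. Draw the $d$ equations of a tuple independently from this distribution. The expectation in (3.1) then factorizes. Every factor has absolute value at most 1, and those with $l\in J$ have absolute value at most $\gamma$. The system is thus $\gamma$-balanced. □

## B Proof of Proposition 3.5

We use the familiar expansion of random parity equations, as in Grigoriev [6] and Schoenebeck [20]. Let each part have $N$ elements. Draw $m=CN$ tuples, choosing all their indices and signs independently and uniformly.

For fixed $J$ and fixed sign vectors $\alpha^l$, the $m$ products in (3.1) are independent uniform signs. By Hoeffding's inequality [9], the uniform distribution on the tuples fails to be $(\gamma/2)$-balanced with probability at most

$$2^{d+3dN+1}e^{-m\gamma^2/8}.$$

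This tends to zero if the integer $C$ is large enough.

Call a nonempty set of $t$ equations *bad* if at most two variables occur in it an odd number of times. A bad set has $t\ge2$ and involves at most $v=\lfloor3t/2\rfloor+1\le2t$ variables. For $2\le t\le N$, the expected number of bad sets of size $t$ is at most

$$\binom{dm}{t}\binom{3N}{v}\Big(\frac vN\Big)^{3t}\le C_1^t\Big(\frac tN\Big)^{t/2-1},$$

where $C_1$ depends only on $C$ and $d$. Choose $c_1\in(0,1)$ with $C_1\sqrt{c_1}\le1/2$. The sum of these bounds over $2\le t\le c_1N$ is at most $2C_1^2$.

Hence, for large $N$, some outcome is $(\gamma/2)$-balanced and has at most $4C_1^2$ bad sets of size at most $c_1N$. Delete one tuple meeting each of them. Only a bounded number of tuples is removed, so the remaining system is $\gamma$-balanced for large $N$.

Put $c_0=c_1/d$. The equations in any $c_0N$ remaining tuples contain no bad set. Viewed over $\mathbb F_2$, they are therefore linearly independent, and their row space contains no vector of weight two. They have a solution, and a uniformly chosen solution satisfies $\mathsf E[a_ia_{i'}]=0$ for all $i\ne i'$. The sublist is thus $0$-solvable with $R=I$. □
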